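# The Price of Limited Look-Ahead in Distributed Output-Feedback LQG Control with Delayed Information Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal LQG controller for three players who share measurements around a ring is computed by a backward sweep over the whole horizon. This paper determines how much is lost without that sweep. We let the noise covariances vary in time and allow the control laws to use them only $\ell$ steps ahead. On any strongly connected graph of diameter $D\ge2$ on which information travels at least as fast as the dynamics, we construct a linear controller whose cost is at most
$$\coth^2\!\Big(\big(\lfloor \ell/(D-1)\rfloor+1\big)\operatorname{arsinh}(1/b)\Big)$$
times the optimal distributed cost. The number $b$ comes from the LQR Riccati recursion and does not depend on the covariances. On directed rings and bidirectional graphs the factor is exact: for every $b>0$ there is a plant on which, for long enough horizons, no controller guarantees a smaller one, even if it is nonlinear or randomized. Among strongly connected graphs, only complete graphs admit a plant-independent factor with finite look-ahead.

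## I. Introduction

A centralized LQG controller needs no forecast of the noise statistics. Its regulator gain is independent of them, and its Kalman gain depends only on their past. The same holds under one-step delayed sharing [2], [3]. For longer delays, the separation property conjectured in [4] was refuted in [5]. Sufficient statistics for linear strategies are given in [6], and the stationary problem on strongly connected graphs is reduced to a quadratic program in [7].

Feyzmahdavian, Gattami and Johansson [1] solved the finite-horizon problem for three players on a directed ring. Besides the usual Riccati equations, their solution uses a recursion that couples the gains at successive times [1, Lemma 7]. They point out that this coupling is absent under one-step sharing and under state feedback [1, Remark 4]. It is resolved by a backward sweep, so even the first gain is computed from filter covariances over the whole horizon.

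We ask how far this dependence on the future can be removed. We are not aware of an earlier upper or lower bound on the resulting loss.

Our main contribution is the exact worst-case loss. For the three-player problem, let $L(k)$ be the LQR gain, let $H(k)$ be the input weight obtained by completing the square, and put
$$b=\max_k\big\|H(k)^{1/2}L(k)BH(k-1)^{-1/2}\big\|.$$
If time-varying covariances are announced $\ell$ steps ahead, the players can guarantee
$$J\le\coth^2\!\big((\ell+1)\operatorname{arsinh}(1/b)\big)\,J^\star ,$$
where $J^\star$ is their optimal cost when all covariances are known in advance. For each $b>0$, a single plant shows that this factor cannot be reduced for any $\ell$, provided the horizon is at least $\ell+2$. We also treat other graphs. For constant covariances, as in [1], and a stationary terminal weight, the same factor is the worst-case price of not knowing the horizon.

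The closest quantitative results concern centralized online control, where the benchmark knows the future disturbances. Shi et al. [8] bound competitive ratios for costs with memory. Lin et al. [9] obtain ratios $1+O(\lambda^\ell)$, $\lambda<1$, for well-conditioned costs and long prediction windows. Sabag, Lale and Hassibi [10] compute the optimal ratio for a time-invariant plant from a Nehari problem. Our benchmark sees no future noise values, and the loss we study is zero for a centralized controller.

Several of our tools are classical. The reduction in Section III follows [11], [1] and [7]. The design maintains an inequality against a work function, an idea from online algorithms [12], through a one-step extension in the spirit of Parrott's theorem [13]. Inequality (16) is a scalar form of Birkhoff's contraction estimate [14]. For contraction of Riccati maps, see [15].

Section II states the problem, and Section III reduces it to least squares. Section IV derives the controller, and Section V constructs the worst-case plants. The theorems are in Section VI, followed by examples in Section VII and conclusions in Section VIII. All lemmas are proved in the Appendix.

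### A. Notation

We write $x(0:k)$ for $x(0),\dots,x(k)$, $\mathbf E$ for expectation, and $\|\cdot\|$ for the spectral norm. For a vector, a matrix or an array of matrices, $|\cdot|^2$ is the sum of the squared entries. Empty sums are zero.

## II. Problem Formulation

Let $\mathcal G$ be a strongly connected directed graph on $m\ge 2$ nodes. Let $d_{ji}$ be the distance from $j$ to $i$, and put
$$D=\max_{i,j}d_{ji},\qquad \tau=D-1 .$$
The system is
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=Cx(k)+v(k),$$
with all signals partitioned by node. The matrices $B$ and $C$ are block diagonal. For $i\ne j$, the block $A_{ij}$ is zero unless $\mathcal G$ has an arc from $j$ to $i$.

A policy is *admissible* if each $u_i(k)$ is a measurable function of
$$\mathcal I_i(k)=\{y_j(t):\ 1\le j\le m,\ 0\le t\le k-d_{ji}\}.$$
Its cost is
$$J=\mathbf E\Big\{\sum_{k=0}^{N-1}\begin{bmatrix}x(k)\\u(k)\end{bmatrix}^TQ\begin{bmatrix}x(k)\\u(k)\end{bmatrix}+x(N)^TQ_0x(N)\Big\},\qquad Q=\begin{bmatrix}Q_{xx}&Q_{xu}\\Q_{xu}^T&Q_{uu}\end{bmatrix}.$$
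We call $(A,B,C,Q,Q_0)$ the *plant*. The three-player problem of [1] is the ring $1\to2\to3\to1$, where $\tau=1$.

**Assumption 1.** The vectors $w(-1):=x(0),w(0),\dots,w(N-1)$ and $v(0),\dots,v(N-1)$ are independent, Gaussian and zero-mean, with covariances $W(k)\succeq0$ and $V(k)\succ0$.

**Assumption 2.** $Q\succeq0$, $Q_0\succeq0$ and $Q_{uu}\succ0$.

As in [1], noises at different nodes may be correlated. Inputs that are not square integrable have infinite cost, and we disregard them.

Put $\theta(k)=(W(k-1),V(k))$ for $k<N$ and $\theta(N)=W(N-1)$. We call $\theta$ a *schedule*. Thus $\theta(0:k)$ is what a Kalman filter needs at time $k$. Let $J^\star(\theta)$ be the optimal admissible cost, and let $J_c(\theta)$ be the optimal cost when every player knows $y(0:k)$.

A *design with look-ahead $\ell$* assigns an admissible policy to each schedule, in such a way that the laws at time $k$ depend only on $\theta(0:k+\ell)$. The laws may also use a shared random seed that is independent of the noise and of the schedule. For a given plant and horizon, define
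$$\rho_\ell=\inf\{r\ge1:\ \text{some design with look-ahead $\ell$ has } J\le rJ^\star(\theta)\text{ for all }\theta\}.$$

Our bounds depend on the plant through one number. Starting from $S(N)=Q_0$, let
$$\begin{aligned}
H(k)&=B^TS(k+1)B+Q_{uu},\\
L(k)&=-H(k)^{-1}\big(B^TS(k+1)A+Q_{xu}^T\big),\\
S(k)&=A^TS(k+1)A+Q_{xx}-L(k)^TH(k)L(k).
\end{aligned}\tag{1}$$
The effect of $u(j)$ on the residual $H(k)^{1/2}(u(k)-L(k)x(k))$ is given by
$$T(k,k)=H(k)^{1/2},\qquad T(k,j)=-H(k)^{1/2}L(k)A^{k-j-1}B\quad(j<k).$$
The *carry-over gain* $b$ is the least nonnegative number such that
$$\sum_{k=t+1}^{\min(s+\tau,N-1)}\Big|\sum_{j=s}^tT(k,j)u(j)\Big|^2\le b^2\sum_{k=s}^t\Big|\sum_{j=s}^kT(k,j)u(j)\Big|^2\tag{2}$$
for all $0\le s\le t<N$ and all deterministic $u(s:t)$. It is finite because each $T(k,k)$ is invertible. It measures the residual that a response to time-$s$ information leaves behind before that information reaches every player. For $D=2$ it is the number given in the introduction.

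For $D\ge2$ and $b>0$ we write
$$\gamma=\operatorname{arsinh}(1/b),\qquad \nu=\lfloor\ell/\tau\rfloor,\qquad r_\nu=\coth^2\big((\nu+1)\gamma\big).$$

## III. Estimation Structure

### A. Removing the Inputs from the Measurements

Let $x^\circ$, $y^\circ$ and $\mathcal I_i^\circ(k)$ be the state, output and information sets when $u\equiv0$. The next lemma is the static reduction of [11].

**Lemma 1.** *Admissible policies generate the same input processes as policies in which each $u_i(k)$ is a function of $\mathcal I_i^\circ(k)$. Conversion in either direction preserves linearity. At time $k$ it uses only $A,B,C$ and the laws up to time $k$.*

### B. Gains in Innovation Coordinates

Let $\eta(k)$ be the Kalman innovation of $y^\circ(k)$, normalized to have identity covariance. The $\eta(k)$ are independent. The vectors $\eta(0:k)$ and $y^\circ(0:k)$ are related by an invertible linear map determined by $\theta(0:k)$. Define matrices $c(k,s)$, also determined by $\theta(0:k)$, through
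$$H(k)^{1/2}L(k)\,\mathbf E\{x^\circ(k)\mid y^\circ(0:k)\}=\sum_{s=0}^kc(k,s)\eta(s).$$

A linear policy has the form $u(k)=\sum_{s\le k}U(k,s)\eta(s)$. Collect its recent gains in
$$\zeta(k)=\big(U(k,s)\big)_{\max(0,k-\tau)\le s\le k}.$$
Every player knows $\eta(0:k-D)$, so the older gains are unconstrained. Admissibility therefore means that $\zeta(k)$ lies in a linear subspace $\mathcal U(k)$ determined by $\theta(0:k)$.

Let $\mathcal U[s,t]$ be the space of sequences with $\zeta(k)\in\mathcal U(k)$ for $s\le k\le t$ and $\zeta(k)=0$ otherwise. We work with arrays indexed by the band $0\le s\le k<N$, $k-s\le\tau$, and call $k$ the row. Let $c$ be the array of the $c(k,s)$, and put
$$(M\zeta)(k,s)=\sum_{j=s}^kT(k,j)U(j,s).$$
The map $M$ is injective and does not depend on the schedule.

**Lemma 2.** *We have*
$$J^\star=J_c+\min_{\zeta\in\mathcal U[0,N-1]}|M\zeta-c|^2 .$$
*Each $\zeta\in\mathcal U[0,N-1]$ is realized by an admissible linear policy of cost $J_c+|M\zeta-c|^2$ whose laws at time $k$ depend only on $\zeta(0:k)$ and $\theta(0:k)$.*

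It remains to choose $\zeta(k)$ while knowing the subspaces, and the rows of $c$, only up to time $k+\ell$.

## IV. Controller Derivation

Throughout this section $D\ge2$ and $b>0$. We first bound the cost of switching off the early part of a gain sequence.

**Lemma 3.** *Let $f_j,h_j,g_{j+1}$, $0\le j\le\nu$, be vectors in a Euclidean space with $|h_j|\le b|f_j|$. For $\varphi\in\mathbb R^{\nu+2}$ put*
$$\Psi_\nu(\varphi)=\sum_{j=0}^\nu\Big(\varphi_j^2|f_j|^2+|\varphi_jh_j+\varphi_{j+1}g_{j+1}|^2\Big).$$
*Then some $\varphi$ with $\varphi_0=0$ and $\varphi_{\nu+1}=1$ satisfies $\Psi_\nu(\varphi)\le r_\nu\Psi_\nu(1,\dots,1)$.*

Multiplying $\zeta(k)$ by a scalar preserves admissibility. This is why the following consequence holds uniformly over schedules.

**Lemma 4.** *Let $k\ge0$ and $t=k+\ell<N$. For every array $g$ supported on rows after $t$,*
$$\min_{\zeta\in\mathcal U[k+1,t]}|M\zeta+g|^2\le r_\nu\min_{\zeta\in\mathcal U[0,t]}|M\zeta+g|^2 .$$

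Let $c_{\le t}$ be $c$ with the rows after $t$ set to zero. For $g$ supported on rows after $t$, define
$$\Phi_t(\zeta,g)=|M\zeta-c_{\le t}+g|^2,\qquad \Omega_t(g)=\min_{\zeta\in\mathcal U[0,t]}\Phi_t(\zeta,g).$$
The array $g$ stands for the unknown future, and $\Omega_t$ is the work function.

Let $z_{k-1}\in\mathcal U[0,k-1]$ contain the gains already chosen, with $z_{-1}=0$. At time $k$, put $t=k+\ell$ and form the quadratic function
$$q_k(\delta,g)=\min_{\zeta\in\mathcal U[k+1,t]}\Phi_t(z_{k-1}+\delta+\zeta,g)-r_\nu\Omega_t(g),\qquad\delta\in\mathcal U[k,k].\tag{3}$$
The design takes the stationary point $(\delta^\star,g^\star)$ of $q_k$ of least norm and sets $z_k=z_{k-1}+\delta^\star$. This amounts to solving linear equations whose coefficients depend only on $\theta(0:k+\ell)$.

**Lemma 5.** *For every $k\ge0$ with $t=k+\ell<N$, the stationary point exists, and*
$$\min_{\zeta\in\mathcal U[k+1,t]}\Phi_t(z_k+\zeta,g)\le r_\nu\Omega_t(g)\tag{4}$$
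*for all $g$ supported on rows after $t$.*

## V. Worst-Case Plants

Let $D\ge2$. In both constructions each node has a scalar input and a scalar output, and $Q_0=0$. Three components of $w_i$ are named $\alpha_i,\beta_i,\omega_i$. The remaining components are zero in our schedules. Node $i$ contains:

- a shift register of length $\tau+1$, with $\beta_i$ entering the first cell and $\alpha_i$ added to the last cell, which is measured;
- a shift register holding its last $\tau$ inputs;
- one state holding $\omega_i(k-1)$.

Thus $A$ is nilpotent and
$$y_i(k)=\alpha_i(k-1)+\beta_i(k-1-\tau)+v_i(k).\tag{5}$$
Inputs before time $0$ and disturbances before time $-1$ are read as zero.

If $A_{ij}\ne0$ is required on every arc, as in [1], add one state per node that sums the $\omega$-states of its in-neighbours and enters neither the outputs nor the cost.

### A. Graphs with a Diametral Cycle

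A *diametral cycle* is a periodic sequence of nodes $i_0,i_1,\dots$, distinct within a period, with $d_{i_{j-1}i_j}=D$ for all $j\ge1$. On a directed ring, list the nodes against the direction of the arcs. On a bidirectional graph, alternate between two nodes at distance $D$.

Let the permutation $\pi$ send $i_j$ to $i_{j-1}$ and fix all other nodes. Given $b>0$, take the stage cost
$$\sum_{i=1}^m\big(u_i(k)-b\,u_{\pi(i)}(k-\tau)-\omega_i(k-1)\big)^2.\tag{6}$$
It has the form $|u-Lx|^2$, so $S\equiv0$ and $H\equiv I$. Hence $T(k,k)=I$, the matrix $T(k,k-\tau)$ is $-b$ times a permutation matrix, and all other $T(k,j)$ vanish. The carry-over gain is therefore exactly $b$ whenever $N>\tau$.

Fix $\ell$, a horizon $N>(\nu+1)\tau$, and numbers $\kappa,\varepsilon>0$. Put
$$a=\coth\gamma=\sqrt{1+b^2},\qquad\kappa_0=\dots=\kappa_\nu=1,\qquad\kappa_{\nu+1}=\kappa .$$
Let $\xi_0,\dots,\xi_{\nu+1}$ be independent standard Gaussians. For $\sigma=\pm1$, define the schedule $\theta^\sigma$ by $V(k)=\varepsilon I$ and
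$$\begin{gathered}
\alpha_{i_j}(j\tau-1)=\kappa_j\xi_j,\qquad\beta_{i_{j+1}}(j\tau-1)=a\xi_j\qquad(0\le j\le\nu+1),\\
\omega_{i_{\nu+1}}\big((\nu+1)\tau-1\big)=\sigma\kappa\xi_{\nu+1}.
\end{gathered}\tag{7}$$
All other disturbances are zero. The two schedules differ only at the index $(\nu+1)\tau>\ell$.

Write $\bar u_j=u_{i_j}(j\tau)$ and $\bar y_j=y_{i_j}(j\tau)$. Omitting any $\xi$ whose index is out of range,
$$\bar y_j=\kappa_j\xi_j+a\xi_{j-1}+v_{i_j}(j\tau).\tag{8}$$
All other measurements are pure sensor noise. Since $\tau<D\le2\tau$, the player choosing $\bar u_j$ sees $\bar y_j$ and $\bar y_0,\dots,\bar y_{j-2}$, but not $\bar y_{j-1}$.

**Lemma 6.** *Let $X=a\tanh((\nu+1)\gamma)$ and $X'=a\coth((\nu+1)\gamma)$.*

*(a) With the other parameters fixed, $J^\star(\theta^{\pm1})\le X+O(\varepsilon)$ as $\varepsilon\to0$.*

*(b) Let $\sigma$ be a fixed or random sign, independent of the $\xi_j$, the sensor noise and the seed. Under $\theta^\sigma$, use any admissible policy, possibly randomized and depending on $\sigma$. If $\mathbf E\{\sigma\bar u_0\xi_0\}=0$, then the expected cost is at least $X'\kappa^2/(X'+\kappa^2)$.*

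### B. Other Incomplete Graphs

Without a diametral cycle, the cost can be used to tie two players' simultaneous inputs together.

**Lemma 7.** *Suppose $d_{21}=D$ and $d_{12}\le\tau$. For $\kappa>0$, take the dynamics above with stage cost*
$$\big(u_1(k)-\kappa^2u_2(k-\tau)-\omega_1(k-1)\big)^2+\kappa^2\big(u_2(k)-u_1(k)\big)^2+\sum_{i>2}u_i(k)^2\tag{9}$$
*and horizon $N=(\nu+1)\tau+1$. Then*
$$\rho_\ell\ge\frac{\kappa^2}{(2\nu+2)(2\nu+3)} .$$

## VI. Main Results

Assumptions 1 and 2 are in force throughout.

**Theorem 1.** *Let $\mathcal G$ be strongly connected with diameter $D\ge2$.*

*(a) For every plant and horizon with carry-over gain at most $b$, where $b>0$, and for every $\ell\ge0$, there is a deterministic linear design with look-ahead $\ell$ such that*
$$J-J_c\le r_\nu\,(J^\star-J_c)\quad\text{for all schedules.}$$
*In particular,*
$$\rho_\ell\le\coth^2\!\Big(\Big(\Big\lfloor\frac{\ell}{D-1}\Big\rfloor+1\Big)\operatorname{arsinh}\frac1b\Big).\tag{10}$$

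*(b) If $\mathcal G$ has a diametral cycle, then for each $b>0$ the plant (5), (6) attains equality in (10) for every $\ell\ge0$ and every $N>(\nu+1)\tau$.*

*Proof.* (a) If $\ell\ge N-1$, use the optimal gains. Otherwise run the design of Section IV, whose analysis uses $b$ only through inequality (2), until $k+\ell=N-1$. At that point $g=0$, and (4) says that the best completion of $z_k$ satisfies $|M\zeta-c|^2\le r_\nu(J^\star-J_c)$. Use this completion and apply Lemma 2. Since $J_c\ge0$ and $r_\nu\ge1$, inequality (10) follows.

(b) Suppose a design guarantees the factor $r$, and let $\sigma$ be a fair sign. The laws at time $0$ are the same for both schedules, so $\mathbf E\{\sigma\bar u_0\xi_0\}=0$. Lemma 6 gives
$$\frac{X'\kappa^2}{X'+\kappa^2}\le r\big(X+O(\varepsilon)\big).\tag{11}$$
Letting $\varepsilon\to0$ and then $\kappa\to\infty$ yields $r\ge X'/X=r_\nu$. ∎

**Theorem 2.** *If $\mathcal G$ is complete, then $\rho_0=1$ for every plant and horizon. On every other strongly connected graph, and for every $\ell\ge0$, the supremum of $\rho_\ell$ over plants and horizons is infinite.*

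*Proof.* On a complete graph $\tau=0$, so the problem in Lemma 2 can be solved one row at a time. This recovers the classical one-step property.

Otherwise, label the nodes so that $d_{21}=D\ge2$. If $d_{12}=D$, these two nodes form a diametral cycle, and we let $b\to\infty$ in Theorem 1(b). If $d_{12}<D$, let $\kappa\to\infty$ in Lemma 7. ∎

We now return to constant covariances. Let $W(k)=W$ and $V(k)=V$ for $k\ge0$, let the initial covariance be arbitrary, and let $Q_0$ be a fixed point of (1). All these data are known. One centralized controller is then optimal for every horizon, and $b$ is the same for all $N>\tau$.

Say that a family of policies, one for each horizon, has *notice $\ell$* if its laws at time $k$ depend on $N$ only through $\min(N,k+\ell+1)$.

**Theorem 3.** *In this time-invariant setting, let $D\ge2$, $b>0$ and $\ell\ge0$.*

*(a) Some linear family with notice $\ell$ satisfies $J\le r_\nu J^\star$ for every horizon.*

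*(b) If $\mathcal G$ has a diametral cycle, then for each $1\le r<r_\nu$ there is such a problem, with carry-over gain $b$, for which no family with notice $\ell$ satisfies $J\le rJ^\star$ for every horizon. This includes nonlinear and randomized families.*

*Proof.* (a) The objects $T(k,j)$, $c(k,s)$ and $\mathcal U(k)$ do not depend on $N$. Run the design of Section IV on the infinite band, with finitely supported $g$. Rows of $g$ after $t+\tau$ contribute only $1-r_\nu$ times their squared norm to (3). They can be omitted when finding the stationary point, so Lemma 5 still applies.

If $N\le\ell$, the horizon is known at time $0$ and we use the optimal policy. Otherwise, after the step with $t=N-1$, the horizon is known at any remaining time, and we complete the gains optimally. Let $\zeta^\star$ be optimal for horizon $N$, and let $g$ cancel the rows of $M\zeta^\star$ after $t$. Then $\Omega_t(g)\le J^\star-J_c$. The left side of (4) is at least the value of $J-J_c$ for the best completion.

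(b) Take the plant (5), (6) with schedule $\theta^{+1}$. Store its finitely many disturbances in extra shift registers at each node, loaded by $x(0)$, which release them at the times given in (7). Then $W=0$, $V=\varepsilon I$, the matrices $T(k,j)$ are unchanged, and $Q_0=0$ is a fixed point of (1).

For $N=(\nu+1)\tau$, the zero input has zero cost. Any finite factor therefore forces $u(0)=0$ almost surely. Since $\ell+1\le(\nu+1)\tau$, the same laws are used at time $0$ when $N=(\nu+1)\tau+1$. For that horizon, Lemma 6 with $\sigma=1$ gives (11). This fails if $\kappa$ is chosen large enough and then $\varepsilon$ small enough. ∎

**Remark 1.** For three players, the exact worst-case factors with look-ahead $0$ and $1$ are
$$1+b^2\qquad\text{and}\qquad\frac{(2+b^2)^2}{4(1+b^2)} .$$
On a graph with $D\ge2$ and a diametral cycle, the factor $1+e$, $e>0$, can be guaranteed for all plants and horizons with carry-over gain at most $b$ if and only if
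$$\Big\lfloor\frac\ell{D-1}\Big\rfloor+1\ge\frac{\operatorname{arsinh}(e^{-1/2})}{\operatorname{arsinh}(1/b)}.$$
For large $b$ and small $e$, the required look-ahead is about $\tfrac12(D-1)\,b\ln(4/e)$.

**Remark 2.** Theorem 1(b) does not rely on an unstable closed loop. The input term in (6) is $(I-bZ)u$, where $(Zu)_i(k)=u_{\pi(i)}(k-\tau)$. Lengthen the input registers and replace this term by $(I-bZ/d)^du$ for an integer $d>b$. The nonzero eigenvalues of $A+BL$ then have modulus $(b/d)^{1/\tau}<1$.

Only lags of at least $2\tau$ are added, so (2) is unchanged. In the proof of Lemma 6, the added terms $\bar u_{j-2},\bar u_{j-3},\dots$ are known to the player and can be cancelled in part (a). In part (b) they are orthogonal to $\sigma\xi_j$ and $\sigma\xi_{j-1}$. Both estimates therefore persist.

## VII. Numerical Example

The example in [1] has $A=2I+P$, $B=I$, $Q_{xx}=Q_0=3I+P+P^T$, $Q_{xu}=I-P$ and $Q_{uu}=2I$, where $P$ is the cyclic shift on three nodes. In the Fourier basis, (1) splits into the scalar recursions
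$$S\mapsto5+\frac{18S}{S+2}\quad\text{from }S=5,\qquad S\mapsto\frac{2S+1}{S+2}\quad\text{from }S=2\ \text{(twice)}.$$
The first increases towards $(21+\sqrt{481})/2<21.5$, and the second decreases towards $1$. The corresponding squared carry-over gains are $9S^2/(25S+14)$ and $3(S+1)^2/(4S+5)$. Hence $b<2.75$.

Table I gives the resulting guarantees for this plant. They hold for every horizon and every covariance schedule.

**Table I. The factor (10) for $D=2$ and $b=2.75$, rounded up**

| Look-ahead $\ell$ | 0 | 1 | 2 | 4 | 8 |
|---|---|---|---|---|---|
| Factor | 8.57 | 2.67 | 1.61 | 1.13 | 1.007 |

Simply discarding the future terms gives no such guarantee. Consider the three-player plant (5), (6), with $V=\varepsilon I$ and $b>2+\varepsilon$. Let $\alpha_{i_j}(j-1)=\beta_{i_{j+1}}(j-1)=\xi_j$ for all $j$, let $\omega_{i_0}(-1)=\xi_0$, and let all other disturbances vanish. The zero input costs $1$, so our design with $\ell=0$ costs at most $1+b^2$.

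Minimizing each stage cost in turn instead gives $\bar u_0=\bar y_0/(1+\varepsilon)$ and $\bar u_j=b\,\mathbf E\{\bar u_{j-1}\mid\mathcal I_{i_j}(j)\}$. For $j\ge1$ we have $\mathbf E\{\xi_j\mid\mathcal I_{i_j}(j)\}=\bar y_j/(2+\varepsilon)$, and so
$$\mathbf E\{\bar u_j\xi_j\}=\frac b{2+\varepsilon}\,\mathbf E\{\bar u_{j-1}\xi_{j-1}\}.$$
The cost at time $j\ge1$ is at least $(\mathbf E\{\bar u_j\xi_j\})^2$, which grows exponentially.

## VIII. Conclusion

For time-varying covariances, the backward sweep in the three-player solution cannot be replaced by any fixed window at a plant-independent loss. Once the carry-over gain is given, the worst-case loss is exactly (10), and a linear design attains it. The same holds on every graph with $D\ge2$ and a diametral cycle. On the remaining incomplete graphs we have proved the upper bound (10) and shown that the loss is unbounded over plants. Its exact dependence on $b$ for those graphs is left open.

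## Appendix

### A. Preliminaries

**Proposition 1** (completion of squares [16]). *In (1), $S(k)\succeq0$ and $H(k)\succ0$. Every causal policy with square-integrable inputs satisfies*
$$J=\sum_{k=0}^N\operatorname{Tr}\{S(k)W(k-1)\}+\sum_{k=0}^{N-1}\mathbf E\big|H(k)^{1/2}\big(u(k)-L(k)x(k)\big)\big|^2.\tag{12}$$

### B. Proof of Lemma 1

We have
$$y_j(t)-y_j^\circ(t)=\sum_{s<t}\sum_hC_j[A^{t-s-1}]_{jh}B_hu_h(s),$$
and a term can be nonzero only if $d_{hj}\le t-s-1$. If also $t\le k-d_{ji}$, then $s+d_{hi}<k$. By the triangle inequality, every measurement available to player $h$ at time $s$ is then available to player $i$ at time $k$.

By induction on $k$, player $i$ can compute each such $u_h(s)$ from either $\mathcal I_i(k)$ or $\mathcal I_i^\circ(k)$, using the earlier laws. Adding or subtracting the displayed sum converts one information set into the other. ∎

### C. Proof of Lemma 2

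The residual in (12) equals $\sum_{j\le k}T(k,j)u(j)-H(k)^{1/2}L(k)x^\circ(k)$. The inputs $u(0:k)$ are functions of $y^\circ(0:k)$. Splitting off the estimation error of $x^\circ(k)$ therefore gives
$$J=J_c+\sum_{k=0}^{N-1}\mathbf E\Big|\sum_{j\le k}T(k,j)u(j)-\sum_{s\le k}c(k,s)\eta(s)\Big|^2.\tag{13}$$
The constant is $J_c$ because a centralized controller can make each term of the sum vanish.

Project every input orthogonally onto the linear span of the entries of $\eta(0:N-1)$. This projects each residual in (13), so the cost does not increase. The elements of that span orthogonal to $\mathcal I_i^\circ(k)$ are independent of $\mathcal I_i^\circ(k)$. Hence the projection of $u_i(k)$ is linear in $\mathcal I_i^\circ(k)$. It thus suffices to consider linear policies, for which
$$J-J_c=\sum_{0\le s\le k<N}\Big|\sum_{j=s}^kT(k,j)U(j,s)-c(k,s)\Big|^2.\tag{14}$$

The terms with $k-s\le\tau$ sum to $|M\zeta-c|^2$. For $k-s>\tau$, the gain $U(k,s)$ is unconstrained and does not enter those terms. Since $T(k,k)$ is invertible, this gain can be chosen to cancel its own term in (14), using only earlier gains and $\theta(0:k)$. Lemma 1 converts the result into an admissible policy. ∎

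### D. Proof of Lemma 3

For $p\ge0$ put
$$\psi(p)=\frac{p+\sinh^2\gamma}{p+\cosh^2\gamma}.$$
If $h$ is a unit vector and $g=g_\parallel h+g_\perp$ with $g_\perp\perp h$, then
$$\min_{\mu\in\mathbb R}\big\{\mu^2(p+\sinh^2\gamma)+|\mu h+g|^2\big\}=|g_\perp|^2+g_\parallel^2\,\psi(p).\tag{15}$$

We claim that, for $\vartheta>0$,
$$\psi(p\coth^2\vartheta)\le\coth^2(\vartheta+\gamma)\,\psi(p).\tag{16}$$
Write $p=\lambda\sinh^2\vartheta$. Direct expansion gives
$$\frac{\psi(p\coth^2\vartheta)}{\psi(p)}=1+\frac{\lambda}{(\lambda\sinh\vartheta\cosh\vartheta-\sinh\gamma\cosh\gamma)^2+\lambda\sinh^2(\vartheta+\gamma)}.$$
This is at most $1+1/\sinh^2(\vartheta+\gamma)$, which proves (16).

We now use induction on $\nu$. If $h_\nu=0$, take $\varphi=(0,\dots,0,1)$. Otherwise rescale all vectors so that $|h_\nu|=1$. Then $|f_\nu|\ge1/b=\sinh\gamma$. With the convention $\Psi_{-1}=0$, put
$$p=\Psi_{\nu-1}(1,\dots,1)+|f_\nu|^2-\sinh^2\gamma\ge0 .$$
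Taking $h=h_\nu$, $g=g_{\nu+1}$ and $\mu=1$ in (15) shows that
$$\Psi_\nu(1,\dots,1)\ge|g_\perp|^2+g_\parallel^2\,\psi(p).\tag{17}$$
For $\nu=0$ this suffices, since $\Psi_0(0,1)=|g|^2$ and $\psi(p)\ge\tanh^2\gamma=1/r_0$.

For $\nu\ge1$, let $\varphi'$ be given by the induction hypothesis and set $\varphi=(\mu\varphi',1)$. Then
$$\Psi_\nu(\varphi)=\mu^2\big(\Psi_{\nu-1}(\varphi')+|f_\nu|^2\big)+|\mu h+g|^2\le\mu^2(r_{\nu-1}p+\sinh^2\gamma)+|\mu h+g|^2 .$$
By (15), the best $\mu$ gives at most $|g_\perp|^2+g_\parallel^2\psi(r_{\nu-1}p)$. Apply (16) with $\vartheta=\nu\gamma$, and then (17). ∎

### E. Proof of Lemma 4

Put $t_j=t-(\nu-j)\tau$ for $0\le j\le\nu$, so that $t_0\ge k$. Given $\zeta\in\mathcal U[0,t]$, write $\zeta=\zeta_0+\dots+\zeta_\nu$, with $\zeta_0\in\mathcal U[0,t_0]$ and $\zeta_j\in\mathcal U[t_{j-1}+1,t_j]$ for $j\ge1$.

Because the band has width $\tau$, its indices $(k',s)$ are partitioned by the sets
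$$\begin{aligned}
F_0&=\{k'\le t_0\},&F_j&=\{t_{j-1}<s\le k'\le t_j\},\\
G_j&=\{s\le t_{j-1}<k'\},&G_{\nu+1}&=\{k'>t\},
\end{aligned}$$
where $1\le j\le\nu$.

For $j\ge1$, the array $M\zeta_j$ vanishes when $k'\le t_{j-1}$ or $s>t_j$. It is therefore supported on $G_j\cup F_j\cup G_{j+1}$. Call its three parts $g_j,f_j,h_j$. Likewise $M\zeta_0=f_0+h_0$, with parts supported on $F_0$ and $G_1$. Put $g_{\nu+1}=g$. Whenever $\varphi_{\nu+1}=1$,
$$\Big|M\sum_{j=0}^\nu\varphi_j\zeta_j+g\Big|^2=\Psi_\nu(\varphi).$$

The nonzero entries of $h_j$ have $t_j-\tau<s\le t_j$. For each such $s$, apply (2), with $t_j$ in place of $t$, to each column of the gains $U(s,s),\dots,U(t_j,s)$. The entries on the right side of (2) belong to $f_j$. Summing over columns and over $s$ gives $|h_j|\le b|f_j|$.

Choose $\varphi$ by Lemma 3. Since $\varphi_0=0$, the sequence $\zeta'=\sum_j\varphi_j\zeta_j$ lies in $\mathcal U[k+1,t]$, and $|M\zeta'+g|^2\le r_\nu|M\zeta+g|^2$. ∎

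### F. Proof of Lemma 5

We use induction on $k$, and first show that
$$\min_\delta q_k(\delta,g)\le0\quad\text{for every }g.\tag{18}$$
For $k=0$, the left side is $(1-r_\nu)\Omega_t(g)\le0$.

For $k\ge1$, take a minimizer defining $\Omega_t(g)$, and let $\zeta^\star_t\in\mathcal U[t,t]$ be its part at time $t$. The array
$$g'=g+M\zeta^\star_t-(c_{\le t}-c_{\le t-1})$$
is supported on rows after $t-1$. For all $\zeta$ we have $\Phi_{t-1}(\zeta,g')=\Phi_t(\zeta+\zeta_t^\star,g)$, so $\Omega_{t-1}(g')\le\Omega_t(g)$. By (4) at the previous step, some $\zeta\in\mathcal U[k,t-1]$ satisfies
$$\Phi_t(z_{k-1}+\zeta+\zeta^\star_t,g)\le r_\nu\Omega_t(g).$$
Since $\zeta+\zeta_t^\star\in\mathcal U[k,t]$, this proves (18).

It remains to find one $\delta$ that works for all $g$. Both minima in (3) are squared distances to subspaces, so $q_k$ is a polynomial of degree at most two. It is strictly convex in $\delta$ because $M$ is injective. Its quadratic part in $g$ is
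$$\min_{\zeta\in\mathcal U[k+1,t]}|M\zeta+g|^2-r_\nu\min_{\zeta\in\mathcal U[0,t]}|M\zeta+g|^2 ,$$
so it is concave in $g$ by Lemma 4.

The minimizer $\delta(g)$ is affine in $g$. Thus $q_k(\delta(g),g)$ has degree at most two, and it is bounded above by (18). It therefore attains its maximum, and a maximizer gives a stationary point of $q_k$. At any stationary point $(\delta^\star,g^\star)$, concavity and convexity give
$$q_k(\delta^\star,g)\le q_k(\delta^\star,g^\star)=\min_\delta q_k(\delta,g^\star)\le0$$
for all $g$. This is (4). ∎

### G. Proof of Lemma 6

Put
$$\Gamma_\nu(\varphi)=\sum_{j=0}^\nu\big(\varphi_j^2+(a\varphi_{j+1}-b\varphi_j)^2\big).$$
We first minimize $\Gamma_\nu$ subject to $\varphi_{\nu+1}=1$. For $\nu=0$, the minimum is $1=a\tanh\gamma$ if $\varphi_0$ is free, and $a^2=a\coth\gamma$ if $\varphi_0=0$. In either case, if the minimum for $\nu-1$ is $ap$, then the minimum for $\nu$ is
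$$\min_\mu\big\{(ap+1)\mu^2+(a-b\mu)^2\big\}=\frac{a^2(ap+1)}{ap+a^2}=a\,\frac{p+\tanh\gamma}{1+p\tanh\gamma}.$$
By the addition formulas, the minimum is $X$ when $\varphi_0$ is free and $X'$ when $\varphi_0=0$.

(a) It suffices to treat $\sigma=1$, since negating all inputs handles $\sigma=-1$. Let $\varphi$ attain $X$, with $\varphi_{\nu+1}=1$.

First set the sensor noise to zero. By (8), the variables $\xi_0,\dots,\xi_{j-2}$ are then linear functions of $\bar y_0,\dots,\bar y_{j-2}$. Define
$$\bar u_0=\varphi_0\bar y_0,\qquad\bar u_j=\varphi_j\bar y_j+b(\bar u_{j-1}-\varphi_{j-1}\xi_{j-1})\quad(1\le j\le\nu+1).$$
The expression in parentheses is a combination of $\xi_0,\dots,\xi_{j-2}$, so these are admissible linear laws.

For $j\ge\nu+2$, the player knows all the $\xi$'s, using $\bar y_{\nu+2}=a\xi_{\nu+1}$ when $j=\nu+2$. It sets $\bar u_j=b\bar u_{j-1}$. All other inputs are zero. Substitution in (6) gives total cost $\Gamma_\nu(\varphi)=X$. The same linear laws, applied to the noisy measurements, cost $X+O(\varepsilon)$.

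(b) Define $\varphi_j=\mathbf E\{\sigma\bar u_j\xi_j\}/\kappa_j$, so that $\varphi_0=0$. Let $1\le j\le\nu+1$.

The Gaussian variable $a\xi_j-\kappa_j\xi_{j-1}$ is uncorrelated with every measurement available for choosing $\bar u_j$. It is therefore independent of those measurements, the sign and the seed taken together. Hence
$$\mathbf E\{\sigma\bar u_j\xi_{j-1}\}=a\varphi_j .$$
Causality gives $\mathbf E\{\sigma\bar u_{j-1}\xi_j\}=0$.

Apply Bessel's inequality, with the orthonormal pair $\sigma\xi_j,\sigma\xi_{j-1}$, to the residual of node $i_j$ at time $j\tau$ in (6). Its inner product with $\sigma\xi_{j-1}$ is $a\varphi_j-b\varphi_{j-1}$. Its inner product with $\sigma\xi_j$ is $\varphi_j$ for $j\le\nu$, and $\kappa(\varphi_{\nu+1}-1)$ for $j=\nu+1$. Summing over $j$, the expected cost is at least
$$\Gamma_\nu(\varphi)+\kappa^2(\varphi_{\nu+1}-1)^2\ge X'\varphi_{\nu+1}^2+\kappa^2(\varphi_{\nu+1}-1)^2\ge\frac{X'\kappa^2}{X'+\kappa^2}.$$
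∎

### H. Proof of Lemma 7

Take $\kappa_j$ and $\xi_j$ as in Section V-A. Let $\xi'_0,\dots,\xi'_\nu$ be further independent standard Gaussians, and put $\xi'_{-1}=\xi'_{\nu+1}=0$. At time $j\tau-1$, for $0\le j\le\nu+1$, set
$$\alpha_1=\kappa_j\xi_j,\qquad\alpha_2=\kappa_j\xi_j+\xi_j'/\kappa,\qquad\beta_1=\beta_2=\kappa\xi_j'.$$
Also set $\omega_1((\nu+1)\tau-1)=\sigma\kappa\xi_{\nu+1}$ and $V=\varepsilon I$. All other disturbances vanish. Apart from sensor noise,
$$y_1(j\tau)=\kappa_j\xi_j+\kappa\xi'_{j-1},\qquad y_2(j\tau)=y_1(j\tau)+\xi_j'/\kappa .$$

Suppose first that $\sigma$ is known. At the times $k=j\tau$, use
$$u_i(k)=\sigma y_i(k)+\kappa^2u_1(k-\tau),\qquad i=1,2,$$
and set all other inputs to zero. This is admissible because $d_{12}\le\tau$. Without sensor noise, the first two residuals in (9) are $\sigma\xi_j$ and $\sigma\xi'_j$ for $j\le\nu$, and both vanish for $j=\nu+1$. Hence $J^\star\le2\nu+2+O(\varepsilon)$.

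Now take any design with look-ahead $\ell$, let $\sigma$ be a fair sign, and put
$$\varphi_j=\mathbf E\{\sigma u_1(j\tau)\xi_j\}/\kappa_j\quad(0\le j\le\nu+1),\qquad\varphi'_j=\mathbf E\{\sigma u_2(j\tau)\xi_j\}\quad(0\le j\le\nu).$$
The laws at time $0$ do not depend on $\sigma$, so $\varphi_0=0$.

For $j\ge1$, the variable $\kappa\xi_j-\kappa_j\xi'_{j-1}$ is independent of $\mathcal I_1(j\tau)$, because $d_{21}>\tau$. For $j\le\nu$, the variable $\xi_j/\kappa-\xi_j'$ is independent of $\mathcal I_2(j\tau)$. Therefore
$$\mathbf E\{\sigma u_1(j\tau)\xi'_{j-1}\}=\kappa\varphi_j,\qquad\mathbf E\{\sigma u_2(j\tau)\xi'_j\}=\varphi_j'/\kappa .$$

Apply Bessel's inequality to the residuals in (9) at time $j\tau$. Test the first against $\sigma\xi'_{j-1}$ for $j\ge1$, and also against $\sigma\xi_{\nu+1}$ for $j=\nu+1$. Test the second against $\sigma\xi_j$ for $j\le\nu$. The expected cost is at least
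$$\kappa^2\Big[\sum_{j=0}^\nu\big((\varphi'_j-\varphi_j)^2+(\varphi_{j+1}-\varphi'_j)^2\big)+(1-\varphi_{\nu+1})^2\Big].$$
These $2\nu+3$ differences sum to $1$, so by the Cauchy–Schwarz inequality the cost is at least $\kappa^2/(2\nu+3)$. Dividing by the bound on $J^\star$ and letting $\varepsilon\to0$ proves the lemma. ∎
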